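# A short proof that fixed-rank closures of covering problems can be approximated

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\min\{c^Tx : Ax\ge b,\ x\in\{0,1\}^n\}$ be an integer program with nonnegative data, given together with its minimal covers. Bienstock and Zuckerberg proved that, for fixed $q$ and $\epsilon$, there is a linear relaxation whose value is at least $1-\epsilon$ times that of the rank-$q$ Chvátal-Gomory closure, and whose size is polynomial in the dimensions of $A$ and the number of minimal covers. We give a self-contained proof that uses one explicit family of equations and two short inductions.

## 1 Introduction

We study the covering problem

$$\min\{c^Tx : Ax\ge b,\ x\in\{0,1\}^n\},$$

where $A\in R_+^{m\times n}$, $b\in R^m_+$ and $c\in R^n_+$. Its feasible region and its continuous relaxation are

$$\mathcal Z\doteq\{x\in\{0,1\}^n: Ax\ge b\},\qquad \mathcal R\doteq\{x\in[0,1]^n: Ax\ge b\}.$$

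Let $\mathrm K^q$ be the rank-$q$ Chvátal-Gomory closure of $\mathcal R$, and put $\tau^{(q)}(c)\doteq\min\{c^Tx:x\in \mathrm K^q\}$. The symbol $\pi$ stands for projection onto the $x$ variables.

Our purpose is to simplify the proof of two theorems of Bienstock and Zuckerberg [BZ06, Theorems 1.1 and 1.3]. In both, $q\ge0$ is a fixed integer, $0<\epsilon<1$ is fixed, and

$$k\doteq\lfloor q/\epsilon\rfloor+1,\qquad d\doteq 4k+3.$$

The first concerns set covering.

**Theorem 1.1** *Let $A$ be an $m\times n$, 0/1 matrix and let $b$ be the all-ones vector. In time $O((n+m)^d)$ one can write down a linear system with $O((n+m)^d)$ variables and constraints, and with integer coefficients of absolute value at most $k$, whose solution set $\hat{\mathcal R}$ satisfies*

*(i) $\mathcal Z\subseteq\pi(\hat{\mathcal R})$,*

*(ii) $\min\{c^Tx:x\in\pi(\hat{\mathcal R})\}\ge(1-\epsilon)\tau^{(q)}(c)$ for every $c\in R^n_+$.*

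The general theorem is stated in terms of covers.

**Definition 1.2** *A* cover *of a row $\alpha^Tx\ge\beta$ of $Ax\ge b$ is a subset $C$ of the support of $\alpha$ with $\sum_{j\notin C}\alpha_j<\beta$. It is* minimal *if no proper subset of $C$ is a cover of that row. We write $\mathcal C$ for the family of minimal covers of all the rows, and $\nu\doteq|\mathcal C|$.*

**Theorem 1.3** *Let $A$ and $b$ be nonnegative, and suppose that $\mathcal C$ is given. In time $O((n+m+\nu)^d)$ one can write down a linear system with $O((n+m+\nu)^d)$ variables and constraints, and with integer coefficients of absolute value at most $k$, whose solution set $\hat{\mathcal R}$ satisfies*

*(i) $\mathcal Z\subseteq\pi(\hat{\mathcal R})$,*

*(ii) $\min\{c^Tx:x\in\pi(\hat{\mathcal R})\cap\mathcal R\}\ge(1-\epsilon)\tau^{(q)}(c)$ for every $c\in R^n_+$.*

The original proof has two halves. The first, quoted from [BZ04], builds a relaxation that satisfies all valid inequalities of bounded *pitch*. These include the valid inequalities with nonnegative integer coefficients and bounded right-hand side. The second, [BZ06, Lemma 2.1], shows that a point of $\mathcal R$ satisfying them enters $\mathrm K^q$ when it is scaled up slightly and truncated at 1.

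The first half was simplified by Mastrolilli [M20], who uses high-degree polynomials, and then by Fiorini, Huynh and Weltge [FHW21] and by Bienstock and Zuckerberg [BZ18], who iterate intersections and convex hulls of unions. See [EFRW26] for a recent account. The simplest earlier proof of Theorem 1.3 that we know of combines the construction of [FHW21] with the original second half, which [FHW21] quotes.

### 1.1 Outline

We keep the two-step plan of [BZ06] and prove both steps from the definitions.

**The relaxation.** It is given at once by the equations (1) below. There is no recursion on polyhedra and no need for Balas' formulation of a union [B79], and the validity and size of the system can be read off directly. To analyze it we branch on a cover contained in the support of an inequality, as is done in [FHW21] and [BZ18]. Here that step amounts to one summation.

**The scaling.** The scaled and truncated point, and the distinction between small and large right-hand sides, come from [BZ06]. The difficulty lies in the truncation. For packing problems, where no truncation occurs, a short argument was already known ([M20]; see [EFRW26, Lemma 11]).

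To handle truncation, [BZ06] puts the cuts of each rank in a normal form, enlarges $Ax\ge b$ to an "additive" system, proves that additivity survives rounding, and runs an inner induction on the number of truncated coordinates. All four steps become unnecessary if one first sets aside the truncated coordinates, and only then asks whether the *remaining* right-hand side is small. Passing to such a residual inequality is familiar from the knapsack-cover inequalities of Carr et al. [CFLP00], and [BZ06, Lemma 3.4] does it for the rows of $Ax\ge b$. We can do it for an arbitrary cut because our inductive hypothesis places a whole box in $\mathrm K^q$.

### 1.2 Chvátal-Gomory cuts

Put $\mathrm K^0=\mathcal R$. A *cut for* $\mathrm K^q$ is an inequality $\alpha^Tx\ge r$, with $\alpha\in Z^n$ and $r\in Z$, such that

$$\alpha^Tv>r-1\quad\text{for all } v\in \mathrm K^q .$$

The set $\mathrm K^{q+1}$ consists of the points of $\mathrm K^q$ that satisfy every such cut. An integral point of $\mathrm K^q$ satisfies them all, so $\mathcal Z\subseteq \mathrm K^q$ for every $q$.

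This covers the definition by multipliers used in [BZ06]. Indeed, if $\gamma^Tx\ge\delta$ is a nonnegative combination of inequalities valid for $\mathrm K^q$, then $\sum_j\lceil\gamma_j\rceil x_j\ge\lceil\delta\rceil$ is a cut for $\mathrm K^q$, because $\mathrm K^q\subseteq R^n_+$.

### 1.3 Terminology and simple facts

A minimum over the empty set is $+\infty$.

**Definition 1.4** *An inequality $\alpha^Tx\ge r$ is* small *if it is valid for $\mathcal Z$, $\alpha\in Z^n_+$, and $r$ is an integer with $r\le k$.*

**Remark 1.5** *A 0/1 vector $z$ lies outside $\mathcal Z$ if and only if it vanishes on some $C\in\mathcal C$.*

Indeed, a 0/1 vector that vanishes on a cover of a row violates that row. Conversely, if $z$ violates a row, then the zeros of $z$ in the support of that row form a cover, and this contains a minimal one.

## 2 Main result

Let

$$V\doteq\{1,\dots,n\}\cup\{(C,j): C\in\mathcal C,\ j\in C\}.$$

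We use one variable $w(S)$ for each $S\subseteq V$ with $|S|\le 2k+1$, and we identify $x_j$ with $w(\{j\})$. The polyhedron $\hat{\mathcal R}$ is defined by $w\ge0$, $w(\emptyset)=1$, and

$$w(S)=\sum_{j\in C}w\big(S\cup\{j,(C,j)\}\big)\qquad\text{for all } C\in\mathcal C \text{ and } |S|\le 2k-1. \tag{1}$$

Informally, a feasible solution selects in each cover one index at which it equals 1. The element $j$ stands for the event "$x_j=1$", the element $(C,j)$ for "$j$ is selected in $C$", and $w(S)$ for the probability that all the events in $S$ occur.

The theorems rest on two lemmas, proved in Sections 3 and 4. Write $\lambda\doteq1+1/k$.

**Lemma 2.1** *Every point of $\pi(\hat{\mathcal R})$ satisfies all small inequalities.*

**Lemma 2.2** *Suppose that $\hat x\in\mathcal R$ satisfies all small inequalities. Then for each integer $p\ge0$, the closure $\mathrm K^p$ contains the box*

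$$B_p\doteq\big\{y\in R^n:\ \min\{1,\lambda^p\hat x_j\}\le y_j\le1\ \text{ for all } j\big\}.$$

*Proof of Theorem 1.3.* (i) Let $z\in\mathcal Z$. By Remark 1.5 we can choose, in each $C\in\mathcal C$, an index $j(C)$ with $z_{j(C)}=1$. Put

$$T=\{j:z_j=1\}\cup\{(C,j(C)):C\in\mathcal C\},$$

and let $w(S)$ be 1 if $S\subseteq T$ and 0 otherwise. For each $C$, exactly one of the sets $\{j,(C,j)\}$ is contained in $T$, so (1) holds. Thus $w\in\hat{\mathcal R}$ and $\pi(w)=z$.

(ii) Let $\hat x\in\pi(\hat{\mathcal R})\cap\mathcal R$. By the two lemmas, the point with coordinates $\min\{1,\lambda^q\hat x_j\}$ lies in $\mathrm K^q$. Since $c\ge0$, it follows that $\tau^{(q)}(c)\le\lambda^qc^T\hat x$. This gives (ii), because

$$\lambda^{-q}=\Big(1-\frac1{k+1}\Big)^q\ge1-\frac q{k+1}\ge1-\epsilon .$$

It remains to count. With $N=n+m+\nu$ we have $|V|+1\le N^2$. So there are at most $N^{4k+2}$ variables and at most $N^{4k-1}$ equations (1), each with at most $n+1$ terms, and the system can be listed in time $O(N^{4k+3})$. For a given $C$ the pairs $\{j,(C,j)\}$ are disjoint, so a set of size at most $2k+1$ contains at most $k$ of them. Hence no variable occurs more than $k$ times on the right of (1), which gives the bound on the coefficients. ■

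*Proof of Theorem 1.1.* Here the only cover of a row is its support, so $\nu\le m$. Append $Ax\ge b$ and $0\le x_j\le1$ to the system of Theorem 1.3. ■

## 3 Proof of Lemma 2.1

Let $w\in\hat{\mathcal R}$. Since $w\ge0$, we may ignore negative right-hand sides. We show by induction on $r=0,1,\dots,k$ that, for every small inequality $\alpha^Tx\ge r$,

$$\sum_{i=1}^n\alpha_i\,w(S\cup\{i\})\ \ge\ r\,w(S)\qquad\text{whenever } |S|\le2(k-r). \tag{2}$$

The lemma is the case $S=\emptyset$.

For $r=0$, (2) follows from $w\ge0$. Let $r\ge1$. The 0/1 vector that vanishes exactly on the support of $\alpha$ violates $\alpha^Tx\ge r$, so it is not in $\mathcal Z$. By Remark 1.5, the support of $\alpha$ contains some $C\in\mathcal C$.

Let $j\in C$. The inequality $\alpha^Tx-x_j\ge r-1$ is small, because $\alpha_j\ge1$ and $x_j\le1$ on $\mathcal Z$. Apply the inductive hypothesis to this inequality and to the set $S_j=S\cup\{j,(C,j)\}$. As $j\in S_j$, we obtain

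$$\sum_{i=1}^n\alpha_i\,w(S_j\cup\{i\})\ \ge\ w(S_j\cup\{j\})+(r-1)\,w(S_j)\ =\ r\,w(S_j).$$

Now sum over $j\in C$. The sets $S$ and $S\cup\{i\}$ have at most $2k-1$ elements, so (1) applies to each of them and turns the sum into (2). ■

## 4 Proof of Lemma 2.2

We use induction on $p$. Since $\hat x\in\mathcal R$ and $A\ge0$, we have $B_0\subseteq\mathrm K^0$.

Assume that $B_p\subseteq\mathrm K^p$, and let $y\in B_{p+1}$. Then $y\in B_p\subseteq \mathrm K^p$, so we only have to show that $y$ satisfies an arbitrary cut $\alpha^Tx\ge r$ for $\mathrm K^p$. Define

$$I=\{j:\ \alpha_j\ge0\text{ and }y_j<1\},\qquad \ell(x)=\sum_{j\in I}\alpha_jx_j,\qquad s=r-\sum_{j\notin I}\alpha_j .$$

For $j\notin I$ we have $\alpha_j<0$ or $y_j=1$, and in both cases $\alpha_jy_j\ge\alpha_j$. It therefore suffices to prove that $\ell(y)\ge s$.

For a vector $v$, let $v^*$ be obtained from $v$ by setting the coordinates outside $I$ to 1. Then $\alpha^Tv^*-r=\ell(v)-s$, so by the definition of a cut,

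$$v^*\in\mathrm K^p\quad\Longrightarrow\quad \ell(v)>s-1. \tag{3}$$

Also, since $y\in B_{p+1}$ and $y_j<1$ on $I$,

$$y_j\ge\lambda^{p+1}\hat x_j\quad\text{for all } j\in I. \tag{4}$$

*Case 1: $s\le k$.* If $z\in\mathcal Z$, then $z^*\in\mathcal Z\subseteq\mathrm K^p$ because $A\ge0$. By (3) and integrality, $\ell(z)\ge s$. Thus the inequality $\ell(x)\ge s$ is small, and (4) gives $\ell(y)\ge\ell(\hat x)\ge s$.

*Case 2: $s\ge k+1$.* By (4), $(y/\lambda)^*\in B_p\subseteq\mathrm K^p$. So (3) gives

$$\ell(y)>\lambda(s-1)=s-1+\frac{s-1}k\ge s .$$

This proves the lemma, and with it Theorems 1.1 and 1.3. ■

## 5 Related results

We indexed the variables by all sets of size at most $2k+1$ for ease of description. Fewer are needed.

**Remark 5.1** Call each set $\{j,(C,j)\}$ a *block*. The induction in Section 3 needs (2) only when $S$ is a union of at most $k-r$ blocks. So it suffices to keep the variables indexed by a union of at most $k$ blocks and at most one further index $i\in\{1,\dots,n\}$, together with the equations (1) for such sets with at most $k-1$ blocks. This leaves at most $(n+1)(n\nu+1)^k$ variables. For set covering and fixed $k$, that is the same order as the size bound $2n(mn)^k$ of [FHW21]. Their method also applies to sets defined by general Boolean formulas, which we do not treat.

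Bienstock and Zuckerberg showed that no fixed level of the Sherali-Adams procedure [SA90], applied to the usual set-covering formulation, achieves the guarantee of Theorem 1.1 for $q=1$ and $\epsilon<1/2$ [BZ06, Theorem 5.7]. Cutting-plane procedures are known to gain strength in extended formulations [BDG17], and our proof shows that here it is enough to add assignment variables $\xi_{C,j}$:

$$x\in\mathcal R,\qquad \sum_{j\in C}\xi_{C,j}=1\quad(C\in\mathcal C),\qquad 0\le\xi_{C,j}\le x_j\quad(j\in C\in\mathcal C). \tag{5}$$

The variables of (5) are indexed by $V$, and its 0/1 solutions project onto $\mathcal Z$. The level-$t$ Sherali-Adams relaxation multiplies each constraint by every product of at most $t$ factors of the form $v$ or $1-v$, where $v$ is a variable. It then reduces by $v^2=v$ and replaces the monomial with index set $S$ by $w(S)$, with $w(\emptyset)=1$.

**Theorem 5.2** *Let $A$, $b$ and $c$ be nonnegative, and let $k=\lfloor q/\epsilon\rfloor+1$. The minimum of $c^Tx$ over the level-$2k$ Sherali-Adams relaxation of (5) is at least $(1-\epsilon)\tau^{(q)}(c)$.*

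*Proof.* Let $w$ be feasible for this relaxation. Then $\pi(w)\in\mathcal R$, and $w(S)\ge0$ for $|S|\le2k+1$. By Theorem 1.3 we only need to check (1).

Let $|S|\le2k-1$ and $C\in\mathcal C$, and put $S'_j=S\cup\{(C,j)\}$. Multiplying the equation for $C$ in (5) by the monomial of $S$ gives $w(S)=\sum_{j\in C}w(S'_j)$. Multiplying $\xi_{C,j}\le x_j\le1$ by the monomial of $S'_j$ gives $w(S'_j)\le w(S'_j\cup\{j\})\le w(S'_j)$. Together these yield (1). ■
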